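\documentclass[11pt]{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\BG}{\mathrm{BG}}
\newcommand{\Prc}{\mathrm{Prc}}
\newcommand{\bw}{\boldsymbol{w}}

\title{A Short Proof of the Yamazaki--Matsui Hardness Theorem\\
for the Shapley Value in Bankruptcy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider bankruptcy games in which one player claims $1$, all other
claims are positive even integers, and the estate is half of the total
claim, rounded down. Yamazaki and Matsui proved that it is NP-complete to
decide whether the Shapley value of the player claiming $1$ is less than
$1/2$. We give a short proof of their theorem. The value in question is the
probability that, in a uniformly random order, the predecessors of this
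player claim more than the successors. By symmetry, it is less than $1/2$
exactly when a tie is possible, and deciding whether a tie is possible is
the PARTITION problem.
\end{abstract}

\section{Introduction}

In a bankruptcy problem, several creditors hold claims that together exceed
the available estate, and a rule is needed to decide what each of them
receives. O'Neill~\cite{ONeill} and Aumann and Maschler~\cite{AM} studied
such rules through a cooperative game, now called the
\textbf{bankruptcy game}. The Shapley value of this game is one of the
standard rules; see~\cite{Thomson} for a survey.

Yamazaki and Matsui~\cite[Theorem~3.3]{YM} proved the NP-completeness of a
decision problem about this value, which they call SHP. In that problem,
player $n$ claims $1$, the other claims are positive even integers, and the
estate is half of the total claim, rounded down. The question is whether the
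Shapley value $\phi_n$ of player $n$ is less than $1/2$.

This note proves their theorem in two steps, both in
Section~\ref{sec:hardness}.
\begin{enumerate}
\item
For the games in SHP, we derive from the definitions that $1-2\phi_n$ is the
probability that the players before $n$ and the players after $n$ have equal
total claims in a uniformly random order.
\item
We read off membership in NP and NP-hardness from this one identity.
\end{enumerate}
The only result used without proof is the NP-completeness of PARTITION.

\section{Preliminaries}

We follow the notation of~\cite{YM}. All numbers in problem instances are
written in binary.

\subsection*{Bankruptcy Game}

Let $N=\{1,\dots,n\}$ be the set of players and let $\bw=(w_1,\dots,w_n)$
list their claims, which are positive rationals. Write
$w(S)=\sum_{i\in S}w_i$ for $S\subseteq N$, and put $W=w(N)$.

\begin{Definition}[Bankruptcy game]\label{def:game}
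For a rational estate $E$ with $0<E<W$, the game $\BG[E;\bw]$ assigns to
each coalition whatever is left after the players outside it have been paid:
\[
  v(S)=\max\{0,\;E-w(N\setminus S)\}\qquad(S\subseteq N).
\]
\end{Definition}

\subsection*{Shapley Value}

\begin{Definition}[Shapley value~\cite{Shapley}]
For a permutation $\pi$ of the players, let $\Prc(\pi,i)$ consist of those
who come before $i$, and put
\[
  \delta_v(\pi,i)=v(\Prc(\pi,i)\cup\{i\})-v(\Prc(\pi,i)).
\]
The Shapley value of player $i$ is $\phi_i=\mathbb{E}[\delta_v(\pi,i)]$,
where $\pi$ is drawn uniformly from all $n!$ permutations.
\end{Definition}

In bankruptcy games, the Shapley value agrees with the random arrival rule of
O'Neill~\cite{ONeill}, and its computation is \#P-complete by a theorem of
Aziz~\cite{Aziz}. Encoding a subset-sum question in the value of one
distinguished player is a familiar device. Matsui and Matsui~\cite{MM} used
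it for power indices of weighted voting games, and Levi-Yosefi et
al.~\cite{LY} recently used it for attribute importance in databases.

The closest work is~\cite{YM}, which contains the only earlier proof of
Theorem~\ref{thm:main} known to us. We take two ideas from it: the map from
PARTITION instances to claim vectors, and the pairing of a permutation with
its reverse. That proof obtains membership in NP by comparison with an
auxiliary game of estate $W/2$. The comparison needs the monotonicity of
marginal contributions in the estate~\cite[Lemma~2.3]{YM} and a reversal
identity for the auxiliary game~\cite[Lemma~3.1 and Corollary~3.2]{YM}, each
proved in three cases. The two directions of the reduction are then verified
by further calculations of marginal contributions. Our simplification is to
write the marginal contribution of player $n$ as the indicator of a
comparison between predecessors and successors. This removes the auxiliary
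game, both lemmas, and the separate calculations for the two directions.

\section{Hardness Result}\label{sec:hardness}

We begin with an exact formula for the value of a unit claim when the estate
is half the sum of the other claims.

\begin{Lemma}\label{lem:tie}
Let $E,w_1,\dots,w_{n-1}$ be positive integers with
$w_1+\dots+w_{n-1}=2E$, and let $w_n=1$. In a uniformly random permutation
$\pi$, let $L$ and $R$ be the total claims of the players before $n$ and
after $n$, respectively. Then, in $\BG[E;\bw]$,
\[
  \phi_n=\Pr[L>R]=\frac{1-\Pr[L=R]}{2}.
\]
\end{Lemma}

\begin{proof}
The players outside $\Prc(\pi,n)\cup\{n\}$ claim $R$ in total, and those
outside $\Prc(\pi,n)$ claim $R+1$. Since $E-R$ is an integer,
Definition~\ref{def:game} gives
\[
  \delta_v(\pi,n)=\max\{0,\,E-R\}-\max\{0,\,E-R-1\}
  =\begin{cases}
     1 & (\text{if } E>R),\\
     0 & (\text{otherwise}).
   \end{cases}
\]
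As $L+R=2E$, the condition $E>R$ is the same as $L>R$. Hence
$\phi_n=\Pr[L>R]$. Reversal is a bijection on permutations that exchanges
$L$ and $R$, so $\Pr[L>R]=\Pr[L<R]$. These two probabilities sum to
$1-\Pr[L=R]$.
\end{proof}

The problem of Yamazaki and Matsui is as follows. The condition $n\ge2$ is
implicit in~\cite{YM}, since the estate must be positive.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Problem SHP}\\
\textbf{Instance:} Claims $\bw=(w_1,\dots,w_{n-1},1)$, where $n\ge2$ and
$w_1,\dots,w_{n-1}$ are positive even integers.\\
\textbf{Question:} Is $\phi_n<\frac12$ in the game
$\BG[\lfloor W/2\rfloor;\bw]$?
}}
\end{center}

\noindent
We compare it with the following problem, which is
NP-complete~\cite{Karp,GJ}.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Problem PARTITION}\\
\textbf{Instance:} Positive integers $a_1,\dots,a_m$, where $m\ge1$.\\
\textbf{Question:} Is there a set $S\subseteq\{1,\dots,m\}$ with
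$\sum_{i\in S}a_i=\sum_{i\notin S}a_i$?
}}
\end{center}

\begin{Theorem}[Yamazaki and Matsui~\cite{YM}]\label{thm:main}
SHP is an NP-complete problem.
\end{Theorem}

\begin{proof}
In an instance of SHP, the total claim $W$ is odd. The estate
$E=\lfloor W/2\rfloor$ therefore satisfies $2E=W-1=w_1+\dots+w_{n-1}$. By
Lemma~\ref{lem:tie}, we have $\phi_n<\frac12$ if and only if some permutation
has $L=R$. Every subset of $\{1,\dots,n-1\}$ is the set of predecessors of
$n$ in some permutation, so
\begin{equation}\label{eq:equiv}
  \phi_n<\tfrac12
  \quad\Longleftrightarrow\quad
  (w_1,\dots,w_{n-1})\text{ is a YES instance of PARTITION}.
\end{equation}

\noindent
(1) \emph{Membership in NP.}
By~\eqref{eq:equiv}, the answer is YES exactly when some
$S\subseteq\{1,\dots,n-1\}$ has $w(S)=E$. Such a set is a certificate that
can be checked in polynomial time.

\smallskip
\noindent
(2) \emph{NP-hardness.}
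Map a PARTITION instance $(a_1,\dots,a_m)$ to the SHP instance
$(2a_1,\dots,2a_m,1)$. This takes polynomial time. Doubling all the numbers
does not change the answer to PARTITION, so by~\eqref{eq:equiv} the two
instances have the same answer.
\end{proof}

\section{Conclusion}

For every instance of SHP, the gap $\frac12-\phi_n$ is half the probability
that player $n$ splits the other claims into two parts of equal sum. Thus SHP
is PARTITION on the first $n-1$ claims, and the theorem of Yamazaki and
Matsui follows.

\subsection*{Future Work}

The certificate above depends on the unit claim, on the estate
$\lfloor W/2\rfloor$, and on the threshold $1/2$. One may ask for which other
families of bankruptcy games and thresholds the comparison of a Shapley value
with the threshold has a short certificate.

\end{document}
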